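# From $L^q$-Optimality to Exponential Control in Locally Bounded Markets: A Criterion, the Rate, and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Introduction

An investor with initial wealth $x$ and constant absolute risk aversion, who owes a claim $\xi$ at time $T$, chooses a terminal wealth $X$ to attain
$$V_\infty=\max E\big(-e^{-(X-\xi)}\big).$$
Replacing $-e^{-w}$ by $u_p(w)=-|1-w/p|^p$ gives a hedging problem in $L^p$, the *$p$-th problem*. For $\xi=0$ its dual solution is the $q$-optimal martingale measure, $q=p/(p-1)$. The dual solution of the exponential problem is then the minimal entropy measure $Q_{min}$. We ask when, and how fast, the optimal wealth $X_p$ approaches the exponential optimum $X_\infty$.

Our starting point is Theorem 5.2.4 of Niethammer (2005). For continuous prices and $\xi=0$, it asserts that $X_{2m}\to X_\infty$ in $L^1$ and that the values converge, under any one of three hypotheses:

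- a domination condition on the $q$-optimal densities;
- a continuous filtration together with a reverse Hölder inequality;
- a deterministic terminal mean-variance trade-off.

Claims, portfolios, and almost sure convergence outside the deterministic case are left open there. Portfolios were added by Kohlmann and Niethammer (2007).

On the dual side, convergence is due to Grandits (1999) for bounded prices in finite discrete time; he also shows that it can fail for unbounded prices. For continuous prices it is due to Grandits and Rheinländer (2002), Mania and Tevzadze (2003), and Santacroce (2005), under inequalities of reverse Hölder type. Mania and Tevzadze obtain an entropy rate of order $|q-1|$, see the account in Aboussalah (2026). Particular jump models are treated by Jeanblanc et al (2007), Niethammer (2008), and Kohlmann and Xiong (2008).

Related stability results concern other utility functions. Nutz (2012) needs no reverse Hölder inequality, but treats power utilities on a half-line, which correspond to $q\uparrow1$. On the real line, Xing (2017) requires marginal utilities within constant factors of an exponential one, which excludes $u_p$. Mostovyi and Zariphopoulou (2026) expand in the preferences on a half-line, in stochastically dominant markets.

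We allow any locally bounded semimartingale, any filtration, and any bounded claim. We assume that some equivalent local martingale measure has an $L^{q_0}$-density, $q_0>1$. The results are as follows.

1. **Criterion (Theorem 4.1.1).** The $p$-th solutions always converge. The limit is the exponential solution if and only if a conditional entropy $\eta$ is of class (D) under $Q_{min}$. In this case the gains processes converge in the semimartingale topology. A reverse Hölder inequality forces $\eta$ to be bounded.
2. **Rate (Theorem 4.2.2).** Suppose the exponential dual density has a moment of order greater than one. Then we identify the term of order $1/p$ in the wealth and in the dual density, and expand the value to order $1/p^2$. The entropy distance between the dual solutions is $O((q-1)^2)$, with an explicit asymptotic constant. The whole sequence $X_{2m}$ converges almost surely.
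3. **Higher moments (Theorem 4.2.2, Corollary 4.2.3).** If, in addition, prices are continuous and that density has a negative moment, the expansions of wealth and gains hold in every $L^r(P)$, $r<\infty$. This covers the second and third hypotheses of Niethammer (2005).
4. **Counterexample (Theorem 4.3.1).** The criterion can fail for one bounded continuous stock in a Brownian filtration. The example satisfies the domination hypothesis, so that alternative of Theorem 5.2.4 does not hold as stated.

Several ideas are borrowed. The existence of the limit follows the argument of Csiszár (1975) and Topsøe (1979) for generalized entropy projections. In the rate proof we pair two first-order conditions, as in Xing (2017), and use bounded primal and dual perturbations, as in Kramkov and Sîrbu (2006). The counterexample rests on a doubling strategy, in the spirit of Schachermayer (2003).

Chapter 1 collects the tools, and Chapter 2 solves the two optimization problems. Chapter 3 studies their dual solutions. Chapter 4 proves the main results.

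## Chapter 1. Toolbox

This chapter fixes the market and states the published results that we use.

### 1.1 Market Model and Definitions

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. The bond is constant, and the stocks form a finite-dimensional, locally bounded semimartingale $S$. A *gains process* is a stochastic integral $G=\theta\cdot S$ with $G_0=0$. We write $G^*=\sup_t|G_t|$.

Let $\mathcal K$ be the span of the variables $h^\top(S_\tau-S_\sigma)$. Here $\sigma\le\tau\le T$ are stopping times, the stopped process $S^\tau$ is bounded, and $h$ is bounded and $\mathcal F_\sigma$-measurable. Put
$$\mathcal C=\{Y\in L^1_+:\ E(Yg)=0\text{ for all }g\in\mathcal K\},\qquad \mathcal M=\{Z\in\mathcal C:\ EZ=1\}.$$
Then $\mathcal M$ consists of the densities of the absolutely continuous local martingale measures. We identify $Z$ with its measure $Q$ and write $Z_t=E(Z|\mathcal F_t)$.

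On either set, a superscript $q$ means intersection with $L^q$, and $1+$ means the union of these sets over $q>1$. A superscript $f$ means $E(Y\log Y)<\infty$. A subscript $e$ means strict positivity. The following holds throughout.

**Assumption 1.1.1.** *There is $Z^0\in\mathcal M_e^{q_0}$ for some $q_0>1$.*

We denote its measure by $Q^0$ and the conjugate exponent by $p_0$. Young's inequality $ab\le a\log a-a+e^b$ shows that
$$F\ge0,\quad Ee^{\varepsilon F}<\infty\text{ for some }\varepsilon>0\quad\Longrightarrow\quad F\in L^1(Q)\text{ for all }Q\in\mathcal M^f.\tag{1.1}$$

Let $H$ be relative entropy, $\chi(\rho)=\rho\log\rho-\rho+1$, and $I(Y|Y')=E(Y\log(Y/Y')-Y+Y')$. By Fatou's lemma, $I$ is lower semicontinuous under convergence in probability. If $Q,Q'$ are the normalizations of $Y,Y'$, then
$$I(Y|Y')\ge E\big(\sqrt Y-\sqrt{Y'}\big)^2,\qquad I(Y|Y')=E(Y)H(Q|Q')+E(Y')\chi\Big(\frac{EY}{EY'}\Big).\tag{1.2}$$

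**Definition 1.1.1.** (Conditional entropy) For $Y\in\mathcal C_e^f$ and a stopping time $\tau\le T$, put
$$h_\tau(Y)=\frac{E(Y\log Y|\mathcal F_\tau)}{E(Y|\mathcal F_\tau)}-\log E(Y|\mathcal F_\tau)\ge0,\qquad \eta_\tau=\operatorname*{ess\,inf}_{Z\in\mathcal M_e^{1+}}h_\tau(Z).$$
A family indexed by the stopping times is *of class (D) under $Q$* if it is uniformly $Q$-integrable.

Note that $h_\tau(Y)$ does not change when $Y$ is multiplied by a positive constant.

### 1.2 Important Theorems

**Theorem 1.2.1.** (Frittelli (2000), Delbaen et al (2002), Kabanov and Stricker (2002)) *For bounded $\xi$, the functional $H(Q|P)-E_Q\xi$ has a unique minimizer $Q_\infty$ in $\mathcal M^f$. It is equivalent to $P$, and its density satisfies*
$$\log Z^\infty=c_\infty+\xi-G_T^\infty.\tag{1.3}$$
*Here $c_\infty$ is a constant, and $G^\infty$ is a gains process which is a martingale under every $Q\in\mathcal M^f$.*

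For $\xi=0$ we write $Q_{min}$ and $Z^{min}$.

**Theorem 1.2.2.** (Delbaen and Schachermayer (1999), Theorem D) *Let $Q\in\mathcal M_e$. Let $G^k$ be gains processes, extended constantly after $T$ and bounded below by one $Q$-integrable variable. Then there are $\tilde G^k\in\operatorname{conv}(G^k,G^{k+1},\dots)$ and a gains process $G$ such that, almost surely, the following limits exist and*
$$G_t\ge\lim_{s\downarrow t,\ s\in\mathbb Q}\ \lim_k\tilde G^k_s .$$

**Theorem 1.2.3.** (Ansel and Stricker (1994)) *If $Q\in\mathcal M_e$, a gains process bounded below by a $Q$-integrable variable is a $Q$-supermartingale.*

It is enough that $G^-$ be of class (D) under $Q$. Indeed, for $\tau_k=\inf\{t:G_t<-k\}\wedge T$ we have $G^{\tau_k}\ge-k-G^-_{\tau_k}$. Fatou's lemma then applies as $k\to\infty$.

**Theorem 1.2.4.** (Yor (1978); see also Delbaen and Schachermayer (1999)) *For $Q\in\mathcal M_e$, every element of the $L^1(Q)$-closure of $\mathcal K$ is the terminal value of a gains process which is a $Q$-martingale.*

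Since $S$ is locally bounded, simple integrands are dense for the Itô isometry. Consequently,
$$\overline{\mathcal K}^{L^1(Q)}\cap L^2(Q)=\overline{\mathcal K}^{L^2(Q)}.\tag{1.4}$$

Besides the Doob and Burkholder–Davis–Gundy inequalities, we need two others. They hold under any probability.

**Theorem 1.2.5.**

1. (Burkholder (1966), Meyer (1972)) *If $M$ is a martingale or a nonnegative supermartingale and $K$ is predictable with $|K|\le1$, then $aP((K\cdot M)^*>a)\le C\sup_tE|M_t|$, with a universal $C$.*
2. (Garsia–Neveu; Dellacherie and Meyer (1982), VI.99) *Let $A$ be continuous, adapted and increasing, with $A_0=0$, and let $\Gamma\ge0$. If $E(A_T-A_\tau|\mathcal F_\tau)\le E(\Gamma|\mathcal F_\tau)$ for all stopping times $\tau$, then $\|A_T\|_r\le r\|\Gamma\|_r$ for $r\ge1$.*

## Chapter 2. Problem Formulation and Solution

Fix $x\in\mathbb R$ and $\xi\in L^\infty$. We solve both problems in static form and attach trading strategies to the solutions. This is standard duality, included to show that no reverse Hölder inequality is needed.

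### 2.1 Superhedging

**Lemma 2.1.1.**

1. *Let $p>p_0$, $F\in L^p$, and $E_QF\le0$ for all $Q\in\mathcal M^q$. Then some gains process $G$ satisfies $G_T\ge F$ and is a supermartingale under every $Q\in\mathcal M_e^q$.*
2. *The same holds with $1+$ in place of $q$ if, instead of $F\in L^p$, we assume $F^-\in L^r$ for all $r<\infty$.*

*Proof.* The polar of $\mathcal K-L^p_+$ is $\mathcal C^q$. In case 1, the bipolar theorem gives $g_k\in\mathcal K$ with $\|(F-g_k)^+\|_p\le2^{-k}$. Put $w=F^-+\sum_k(F-g_k)^+\in L^p$.

In case 2, choose $g_k$ with $\|(F\wedge k-g_k)^+\|_k\le2^{-k}$ for $k\ge2$, and put $w=F^-+\sum_k(F\wedge k-g_k)^+$. Each term of the series is bounded, so $w$ lies in every $L^r$.

In both cases $g_k\ge-w$ and $\liminf g_k\ge F$. The bounded gains process ending in $g_k$ satisfies $G^k_t\ge-E_Q(w|\mathcal F_t)$ for each equivalent $Q$ in question. By Hölder's inequality, $w$ has a $Q^0$-moment of order greater than one. Doob's inequality therefore allows us to apply Theorem 1.2.2 under $Q^0$.

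The resulting $G$ has $G_T\ge F$. By right-continuity, $G_t\ge-E_Q(w|\mathcal F_t)$. The remark after Theorem 1.2.3 finishes the proof. □

### 2.2 The $p$-th Problem

Let $p>\max(p_0,|x|+\|\xi\|_\infty)$ be real. As in Niethammer (2005), money may be withdrawn, so the budget constraints are inequalities:
$$V_p=\sup\{Eu_p(X-\xi):\ X\in L^p,\ E_QX\le x\text{ for all }Q\in\mathcal M^q\}.$$
Define
$$U_p(w)=-(1-w/p)_+^p,\qquad \Phi_p(y)=(p-1)y^q-py,\qquad J_p(Y)=E\big(\Phi_p(Y)+(x-\xi)Y\big).$$

**Proposition 2.2.1.** *The functional $J_p$ has a unique minimizer $Y_p$ on $\mathcal C^q$, and $Y_p\ne0$. The unique solution of the $p$-th problem is $X_p=\xi+p(1-Y_p^{q-1})$, and*
$$Y_p=U_p'(X_p-\xi),\qquad E\big(Y_p(X_p-x)\big)=0,\qquad V_p=J_p(Y_p).\tag{2.1}$$
*There is a gains process $G^p$, a supermartingale under every $Q\in\mathcal M_e^q$, with*
$$X_p=(x+G_T^p)\wedge(p+\xi).\tag{2.2}$$
*If $S$ is continuous, we can and do choose it with $x+G^p\le p+\|\xi\|_\infty$. It is then a martingale under these measures.*

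*Proof.* The functional is continuous, strictly convex and coercive on a closed cone of the reflexive space $L^q$. Hence $Y_p$ exists and is unique. It is nonzero because $J_p(tZ^0)<0$ for small $t>0$.

Since $X_p=\xi-\Phi_p'(Y_p)\in L^p$, the first-order condition is $E((x-X_p)(Y-Y_p))\ge0$ for $Y\in\mathcal C^q$. This gives the budget constraints and the middle identity in (2.1). Next,
$$u_p(w)\le U_p(w)\le\Phi_p(y)+wy,$$
with equality throughout at $w=-\Phi'_p(y)$. This proves optimality and the rest of (2.1). Uniqueness follows from strict concavity of $u_p$.

Apply Lemma 2.1.1 to $X_p-x$ to obtain $G^p$. Testing against $Y_p+tZ^0$ and letting $t\downarrow0$ gives $E(Y_pG^p_T)\le0$. Thus $x+G_T^p=X_p$ on $\{Y_p>0\}$. On the complement $X_p=p+\xi$, and (2.2) follows.

For continuous $S$, stop $G^p$ when $x+G^p$ reaches $p+\|\xi\|_\infty$. This preserves $x+G_T^p\ge X_p$ and the supermartingale property. The stopped process is a local martingale of class (D), hence a martingale. □

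Let $Q_p$ be the normalization of $Y_p$. For $\xi=0$ it minimizes $EZ^q$ over $\mathcal M^q$, and we call it the *$q$-optimal measure*. In that case $X_{2m}$ is the variable $X_0^{(2m)}(x)$ of Niethammer (2005).

### 2.3 The Exponential Problem

Let $V_\infty$ be the supremum of $E(-e^{\xi-X})$ over all $X$ that are $Q$-integrable with $E_QX\le x$ for every $Q\in\mathcal M^f$. Put
$$X_\infty=x+G_T^\infty,\qquad Y_\infty=e^{\xi-X_\infty},\qquad J_\infty(Y)=E\big(Y\log Y-Y+(x-\xi)Y\big).$$
By (1.3), $Y_\infty$ is a multiple of $Z^\infty$. The inequality
$$e^{\xi-X}\ge Y_\infty(1+X_\infty-X)\tag{2.3}$$
shows that $X_\infty$ is optimal and $V_\infty=-EY_\infty$. Since $E(YG_T^\infty)=0$ for $Y\in\mathcal C^f$,
$$J_\infty(Y)=V_\infty+I(Y|Y_\infty),\qquad Y\in\mathcal C^f.\tag{2.4}$$

## Chapter 3. Solutions of the Dual Problem

We first show that the dual solutions always have a limit. We then study the conditional entropy, which decides whether this limit is $Y_\infty$.

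### 3.1 Existence of the Limit

With $\delta=q-1$ we have $\Phi_p(y)=y(y^\delta-1)/\delta-y$. As $p\uparrow\infty$ this decreases to $y\log y-y$, while the cones $\mathcal C^q$ increase. Therefore
$$V_p\downarrow V_*:=\inf_{\mathcal C^{1+}}J_\infty\ge V_\infty,\qquad V_*\le J_\infty(Y_p)\le V_p\le0.\tag{3.1}$$
For $a\ge0$ and $p\ge r\ge1$ we have $(1+a/p)^p\ge(a/r)^r$. Hence
$$E\big((X_p-\xi)^-\big)^r\le r^r|V_p|\le r^r|V_\infty|.\tag{3.2}$$

**Proposition 3.1.1.** *There is $Y_*\in\mathcal C_e$ with $Y_p\to Y_*$ in $L^1$, $I(Y_p|Y_*)\le V_p-V_*$, and $V_*=-EY_*$. Moreover, $X_p\to X_*:=\xi-\log Y_*$ in probability, and $E_QX_*\le x$ for all $Q\in\mathcal M^{1+}$.*

*Proof.* For $Y,Y'\in\mathcal C^{1+}$, $0<t<1$ and $\bar Y=tY+(1-t)Y'$, we have
$$tI(Y|\bar Y)+(1-t)I(Y'|\bar Y)=tJ_\infty(Y)+(1-t)J_\infty(Y')-J_\infty(\bar Y),$$
and $J_\infty(\bar Y)\ge V_*$. Taking $t=1/2$ and using (1.2) and (3.1), we see that $\sqrt{Y_p}$ is Cauchy in $L^2$. Thus $Y_p\to Y_*\in\mathcal C$ in $L^1$.

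Now take $Y'=Y_p$ and let $p\to\infty$. Divide by $t$ and let $t\downarrow0$. Lower semicontinuity yields
$$I(Y|Y_*)\le J_\infty(Y)-V_*.$$
The choice $Y=Z^0$ gives $Y_*>0$, and the choice $Y=Y_p$ gives the stated bound.

Passing to the limit in $J_\infty(tY_p)\ge V_*$ gives $tV_*+t\log t\,EY_*\ge V_*$ for all $t>0$. Equality holds at $t=1$. Differentiating there gives $V_*=-EY_*$.

The functions $p(1-y^{q-1})$ tend to $-\log y$ locally uniformly on $(0,\infty)$, so $X_p\to X_*$ in probability. For $Q\in\mathcal M^{1+}$, (3.2) and Hölder's inequality bound $X_p^-$ in $L^2(Q)$ for large $p$. Fatou's lemma gives $E_QX_*\le x$. □

We denote the normalization of $Y_*$ by $Q_*$.

### 3.2 Conditional Entropy

**Lemma 3.2.1.** *Let $Q\in\mathcal M_e^f$ have density $Z$, and let $Y>0$ be $P$-integrable.*

1. *$E_Q(\log Y|\mathcal F_\tau)\le h_\tau(Z)+\log E(Y|\mathcal F_\tau)$.*
2. *The families $\log^+E(Y|\mathcal F_\tau)$ and $h_\tau(Z)$ are of class (D) under $Q$.*
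3. *$h_\tau(Z^\infty)\le h_\tau(Z)+2\|\xi\|_\infty$.*

*Proof.* By (1.1), $\log^+Y\in L^1(Q)$. Assertion 1 is Jensen's inequality for $\log(YZ_\tau/Z)$ under $Q$.

The weak maximal inequality gives $E\sup_tE(Y|\mathcal F_t)^{1/2}<\infty$. By (1.1), $\sup_t\log^+E(Y|\mathcal F_t)$ is $Q$-integrable. Also,
$$h_\tau(Z)\le E_Q(\log^+Z|\mathcal F_\tau)+\log\sup_t(1/Z_t).$$
The last term is $Q$-integrable by the maximal inequality for the $Q$-martingale $1/Z_t$. This proves 2.

By (1.3),
$$E_Q(\log Z^\infty|\mathcal F_\tau)=c_\infty-G_\tau^\infty+E_Q(\xi|\mathcal F_\tau).\tag{3.3}$$
For $Q=Q_\infty$ the left side equals $h_\tau(Z^\infty)+\log Z_\tau^\infty$. For general $Q$ it is at most $h_\tau(Z)+\log Z^\infty_\tau$, by 1. Comparing the two proves 3. □

For continuous $S$, write $S=S_0+M+\int d\langle M\rangle\hat\lambda$. Let $\hat K=\langle\hat\lambda\cdot M\rangle$ be the mean-variance trade-off and $\hat Z=\mathcal E(-\hat\lambda\cdot M)_T$.

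**Proposition 3.2.2.** *Each of the following implies that $\eta$ is of class (D) under $Q_{min}$.*

1. *Some $Z\in\mathcal M_e$ satisfies a reverse Hölder inequality: $E((Z/Z_\tau)^{1+\delta}|\mathcal F_\tau)\le C$ for some $\delta>0$ and all $\tau$. In this case $\eta$ is bounded.*
2. *Some $Z\in\mathcal M_e^{1+}$ satisfies $E(Z^{min}\log^-Z)<\infty$. This holds if $Z^{min}\in\mathcal M^{1+}$, or if $E(Z^{1+\varepsilon}+Z^{-\varepsilon})<\infty$ for some $Z\in\mathcal M_e$ and $\varepsilon>0$.*
3. *$S$ is continuous and $E\exp(a\hat K_T)<\infty$ for some $a>1/2$.*

*Proof.* For $Z\in\mathcal M_e^{1+\delta}$, Jensen's inequality gives
$$\delta\,h_\tau(Z)\le\log E(Z^{1+\delta}|\mathcal F_\tau)-(1+\delta)\log Z_\tau .$$
This settles case 1. In case 2, Lemma 3.2.1(1) gives
$$-\log Z_\tau\le h_\tau(Z^{min})+E_{Q_{min}}(\log^-Z|\mathcal F_\tau).$$
Now apply Lemma 3.2.1(2). The two special cases follow from the boundedness of $z\log^-z$ and from (1.1).

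In case 3, Novikov's criterion gives $\hat Z\in\mathcal M_e$. For real $b$ and $1<r<2a$,
$$\hat Z^b=\mathcal E(-rb\hat\lambda\cdot M)_T^{1/r}\exp\big(b(rb-1)\hat K_T/2\big).$$
By Hölder's inequality this is integrable whenever $rb(rb-1)/(2(r-1))\le a$. That holds for $b$ near $0$ and near $1$, so case 2 applies. □

**Example 3.2.1.** Let $dS=B_t\,dt+dB_t$ on $[0,1]$ in the filtration of a Brownian motion $B$. Then $\hat K_1=\int_0^1B_s^2ds$, and case 3 holds for $1/2<a<\pi^2/8$. Under the unique martingale measure $Q$, the process $B$ is Ornstein–Uhlenbeck. Hence $\eta_t=\frac12E_Q(\int_t^1B_s^2ds|\mathcal F_t)$ is unbounded, and no reverse Hölder inequality holds.

The next lemma is a variant of the self-improvement argument in Grandits and Rheinländer (2002).

**Lemma 3.2.3.** *If $S$ is continuous and $\eta$ is bounded, then $E((Z^\infty)^{1+\varepsilon}+(Z^\infty)^{-\varepsilon})<\infty$ for some $\varepsilon>0$.*

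*Proof.* Write $Z=Z^\infty$ and $Q=Q_\infty$. By Lemma 3.2.1(3), $h_\tau(Z)\le C$. By (3.3), the process $\log Z_t+G_t^\infty$ is bounded. Since $G^\infty$ is continuous, the jumps of $\log Z_t$ are bounded by some $C_1$.

For an event $A$, apply Lemma 3.2.1(1) to $Y=1+1_A/P(A|\mathcal F_\tau)$:
$$Q(A|\mathcal F_\tau)\log\frac1{P(A|\mathcal F_\tau)}\le C+\log2 .$$
So there is $k>1$ such that $P(A|\mathcal F_\tau)\le1/k$ implies $Q(A|\mathcal F_\tau)\le1/3$.

The event that the density reaches $kZ_\tau$ after $\tau$ has conditional $P$-probability at most $1/k$. Its conditional $Q$-probability is therefore at most $1/3$. The event that the density stays above $Z_\tau/2$ has conditional $Q$-probability at least $1/2$, by the maximal inequality for $1/Z_t$. Its conditional $P$-probability therefore exceeds $1/k$. Iterating at successive crossing times gives
$$Q\big(Z>(ke^{C_1})^j\big)\le3^{-j},\qquad P\big(Z<(2e^{C_1})^{-j}\big)\le(1-1/k)^j .$$
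Both moments are thus finite for small $\varepsilon$. □

## Chapter 4. Convergence to the Exponential Problem

This chapter contains the criterion, the rate and the counterexample. In the first two sections we list the assertions needed, prove them in turn, and collect them in a theorem.

### 4.1 A Necessary and Sufficient Condition

We prove the following.

1. For a given pair $(x,\xi)$, the equalities $V_*=V_\infty$, $X_*=X_\infty$ and $Q_*=Q_\infty$ are equivalent.
2. If they hold for one pair, then $\eta$ is of class (D) under every $Q\in\mathcal M_e^f$.
3. If $\eta$ is of class (D) under the measure $Q_\infty$ of a pair, then they hold for that pair.
4. If they hold, then $X_p\to X_\infty$ in $L^1(Q)$ for all $Q\in\mathcal M^{1+}$, and $G^p\to G^\infty$ in the semimartingale topology.

*Proof.* (item 1) If $V_*=V_\infty$, then (2.4) and (3.1) give $I(Y_p|Y_\infty)\to0$. Hence $Y_*=Y_\infty$. This is the same as $X_*=X_\infty$, and it implies $Q_*=Q_\infty$.

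If $Q_*=Q_\infty$, then $Y_*=tY_\infty$ and $X_*=X_\infty-\log t$ for some $t>0$. Since $E_{Q^0}X_*\le x=E_{Q^0}X_\infty$, we have $t\ge1$. Hence $V_*=tV_\infty\le V_\infty$, and (3.1) gives equality. □

*Proof.* (item 2) Put $\tilde Y_p=(1-1/p)Y_p+Z^0/p\in\mathcal C_e^{1+}$. Then $\tilde Y_p\to Y_\infty$ in $L^1$, and $J_\infty(\tilde Y_p)\to J_\infty(Y_\infty)$ by convexity and (2.4). As $y\log y$ is bounded below, Scheffé's lemma gives $\tilde Y_p\log\tilde Y_p\to Y_\infty\log Y_\infty$ in $L^1$.

For each $\tau$ it follows that $h_\tau(\tilde Y_p)\to h_\tau(Z^\infty)$ in probability. Thus $\eta_\tau\le h_\tau(Z^\infty)$. Assertions 3 and 2 of Lemma 3.2.1 complete the proof. □

*Proof.* (item 3) Since $e^{\xi-X_*}=Y_*$ is integrable, $X_*^-$ lies in every $L^r$. By Proposition 3.1.1 and Lemma 2.1.1(2), there is a gains process $G$ with $x+G_T\ge X_*$ which is a supermartingale under every $Q\in\mathcal M_e^{1+}$. For such a $Q$, with density $Z$, Lemma 3.2.1(1) gives
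$$x+G_\tau\ge E_Q(\xi-\log Y_*|\mathcal F_\tau)\ge-\|\xi\|_\infty-h_\tau(Z)-\log E(Y_*|\mathcal F_\tau).$$
The process $G$ does not depend on $Z$. Taking the essential infimum of $h_\tau(Z)$, we obtain
$$G_\tau^-\le|x|+\|\xi\|_\infty+\eta_\tau+\log^+E(Y_*|\mathcal F_\tau).$$
The right side is of class (D) under $Q_\infty$, by hypothesis and Lemma 3.2.1(2). Hence $G$ is a $Q_\infty$-supermartingale. With (1.1), this shows that $X_*$ is $Q_\infty$-integrable and $E_{Q_\infty}X_*\le x$.

Taking expectations in (2.3) with $X=X_*$ yields $EY_*\ge EY_\infty$. This says $V_*\le V_\infty$. □

*Proof.* (item 4) Let $Q\in\mathcal M^{1+}$ and let $p$ be large. The variables $(X_\infty-X_p)^+\le X_\infty^++X_p^-$ are uniformly $Q$-integrable by (3.2), and they tend to zero in probability. Since $E_Q(X_p-X_\infty)\le0$,
$$E_Q|X_p-X_\infty|\le2E_Q(X_\infty-X_p)^+\to0.$$

The same argument applies to $x+G_T^p$ under $Q^0$. So the $Q^0$-supermartingale $\Delta=G^p-G^\infty$ satisfies $E_{Q^0}|\Delta_T|\to0$. It is the sum of the martingale $E_{Q^0}(\Delta_T|\mathcal F_t)$ and a nonnegative supermartingale starting at $-E_{Q^0}\Delta_T$.

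By Theorem 1.2.5(1), $(K\cdot\Delta)^*\to0$ in probability, uniformly over predictable $|K|\le1$. This is convergence in the semimartingale topology. □

For $\xi=0$, minimizing $J_\infty$ along rays gives
$$V_*=-\exp\Big(-x-\inf_{Q\in\mathcal M^{1+}}H(Q|P)\Big),\qquad V_\infty=-\exp\big(-x-H(Q_{min}|P)\big).$$
Items 2 and 3 carry the equality $V_*=V_\infty$ from one pair to all pairs. Together with Proposition 3.1.1 and (1.2), this proves our first main result.

**Theorem 4.1.1.** *Let $S$ be locally bounded and let Assumption 1.1.1 hold. The following are equivalent.*

- *(a) $\eta$ is of class (D) under $Q_{min}$.*
- *(b) $\inf_{Q\in\mathcal M^{1+}}H(Q|P)=H(Q_{min}|P)$.*
- *(c) The $q$-optimal densities converge to $Z^{min}$ in $L^1$ as $q\downarrow1$.*
- *(d) $X_p\to X_\infty$ in probability for some $x$ and some bounded $\xi$.*

*If they hold, then for every $x$ and every bounded $\xi$,*
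$$V_p\downarrow V_\infty,\qquad H(Q_p|Q_\infty)\to0,\qquad X_p\to X_\infty\ \text{ in }L^1(Q)\text{ for all }Q\in\mathcal M^{1+},$$
*and $G^p\to G^\infty$ in the semimartingale topology.*

*If they fail, then for every such pair $V_p$, $Q_p$ and $X_p$ still converge as in Proposition 3.1.1. Each of the three limits then differs from its exponential counterpart.*

In terms of the portfolios, convergence of the gains implies $\int_0^T(\theta^p-\theta^\infty)^\top d[S]\,(\theta^p-\theta^\infty)\to0$ in probability.

### 4.2 Rate of Convergence

In this section we assume $Z^\infty\in\mathcal M^{1+}$. Then $V_*=V_\infty$ by (2.4), so the criterion holds. We write $Q=Q_\infty$ and take all norms under $Q$. Put
$$W=X_\infty-\xi=-\log Y_\infty,\qquad R=W-W^2/2 .$$
Both $e^W$ and, for small $\varepsilon>0$, $e^{-\varepsilon W}$ are $Q$-integrable.

Let $\mathcal G$ be the closure of $\mathcal K$ in $L^2(Q)$, and decompose
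$$R=D+N,\qquad D=(\vartheta\cdot S)_T\in\mathcal G,\qquad N\in\mathcal G^\perp.\tag{4.1}$$
Here $\vartheta\cdot S$ is a $Q$-martingale. Thus $\vartheta$ is the quadratic hedge of $R$ under $Q$.

The bounded elements of $\mathcal G^\perp$ are dense in $\mathcal G^\perp$. Indeed, if $F\in\mathcal G^\perp$ is orthogonal to all of them, Hahn–Banach puts $F$ in the $L^1(Q)$-closure of $\mathcal K$. Then $F\in\mathcal G$ by (1.4), so $F=0$.

**Preparation.** Put $\Lambda_p=\{|W|>p^{1/4}\}$. The exponential moments of $W$, the bound $X_p\le p+\xi$, and (3.2) give
$$Q(\Lambda_p)=O(p^{-k}),\qquad\|X_p-X_\infty\|_r=O(p)\qquad\text{for all finite }k,r.\tag{4.2}$$
Define
$$\kappa_p(s)=e^WU_p'(W+s),\qquad \rho_p=Y_p/Y_\infty=\kappa_p(X_p-X_\infty).$$
The random function $\kappa_p$ is nonincreasing. Since $e^w(1-w/p)_+^{p-1}$ is maximal at $w=1$,
$$0\le\kappa_p(s)\le e^{1-s}.\tag{4.3}$$
For $w=W+s$ with $|w|\le p/2$,
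$$\log\kappa_p(s)=-s+\frac{w-w^2/2}{p}+O\Big(\frac{1+|w|^3}{p^2}\Big),\qquad-\kappa_p'(s)=\frac{p-1}{p-w}\kappa_p(s).$$
Hence there are absolute constants $c,C>0$ such that, for large $p$, off $\Lambda_p$ and for $|s|\le2$,
$$|\kappa_p(s)-e^{-s}|\le C(1+W^2)/p,\qquad-\kappa_p'(s)\ge c.\tag{4.4}$$
The same expansion shows that, pointwise,
$$ps_p\to s\quad\Longrightarrow\quad p(\kappa_p(s_p)-1)\to R-s.\tag{4.5}$$

We measure errors by the convex function $\phi(d)=d^2/(1+|d|)$. It lies between $\frac12\min(d^2,|d|)$ and $\min(d^2,|d|)$. In particular,
$$|d|\le2\phi(d)+\sqrt{2\phi(d)}.\tag{4.6}$$
In the rest of this section, $C$ denotes an absolute constant that may change from line to line.

**Lemma 4.2.1.** *Let $p$ be large, $|a|\le1$, $d\in\mathbb R$ and $0\le\gamma\le3$. Put*
$$\beta=\gamma-\kappa_p(a),\qquad\Psi=\big(\kappa_p(a)-\kappa_p(a+d)\big)d\ge0.$$
*If $|\beta|\le c/2$ off $\Lambda_p$, then, with $C_0=2(1+1/c)$,*
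$$\Psi+\phi(d)\le C_0\big(\gamma-\kappa_p(a+d)\big)d+C\beta^21_{\Lambda_p^c}+C|d|1_{\Lambda_p}.$$

*Proof.* Note that $(\gamma-\kappa_p(a+d))d=\Psi+\beta d$. Off $\Lambda_p$, monotonicity and (4.4) give $\Psi\ge c\min(d^2,|d|)$. Considering $|d|\le1$ and $|d|>1$ separately, we find $|\beta d|\le\Psi/2+\beta^2/(2c)$. Thus
$$\Psi\le2(\Psi+\beta d)+\beta^2/c,\qquad\phi(d)\le\Psi/c.$$
On $\Lambda_p$, use $\phi(d)\le|d|$ and $|\beta|\le e^2$, which follows from (4.3). □

We now prove five assertions.

1. Let $g\in\mathcal K$ and let $\nu\in\mathcal G^\perp$ be bounded. With $a=g/p$ and $d=X_p-X_\infty-g/p$,
$$\limsup_{p\to\infty}p^2E_Q\big(\Psi+\phi(d)\big)\le C\zeta^2,\qquad\zeta^2:=\|D-g\|_2^2+\|N-\nu\|_2^2.$$
2. $p(X_p-X_\infty)\to D$ in $L^1(Q)$, and $X_p\to X_\infty$ almost surely along the integers.
3. $p(\rho_p-1)\to N$ and $p^2\chi(\rho_p)\to N^2/2$ in $L^1(Q)$.
4. The values satisfy
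$$\frac{V_p}{V_\infty}=1-\frac{E_QW^2}{2p}+\frac1{p^2}E_Q\Big(\frac{W^4}8-\frac{W^3}3-\frac{D^2}2\Big)+o(p^{-2}).\tag{4.7}$$
5. If $S$ is continuous, then $\|(G^p-G^\infty)^*\|_r=O(1/p)$ for all $r<\infty$.

By the density statement above, $\zeta$ can be made arbitrarily small. The proofs of items 2 to 4 keep the notation of item 1.

*Proof.* (item 1) Take $\gamma=1+\nu/p$. For large $p$ we have $\gamma Y_\infty\in\mathcal C^q$. Both $G_T^\infty$ and $g$ are orthogonal to $\mathcal C^q$. The budget constraint and (2.1) therefore give
$$E_Q(\gamma d)\le0,\qquad E_Q(\rho_pd)=0.\tag{4.8}$$

By (4.4), off $\Lambda_p$ the variable $p|\beta|$ is at most a multiple of $1+W^2$, with a factor depending on $g$ and $\nu$. In particular $|\beta|\le c/2$ there for large $p$. By (4.5), $p\beta\to\nu+g-R$.

Take expectations in Lemma 4.2.1. The first term is nonpositive by (4.8), and the last is $o(p^{-2})$ by (4.2). Dominated convergence gives
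$$p^2E_Q(\beta^21_{\Lambda_p^c})\to\|R-g-\nu\|_2^2=\zeta^2.\qquad\square$$

*Proof.* (item 2) Item 1 and (4.6) give $\limsup\|p(X_p-X_\infty)-g\|_1\le C\zeta$. Also $\|D-g\|_1\le\zeta$. Now let $\zeta\downarrow0$.

With $g=\nu=0$, item 1 shows that $E_Q\phi(X_p-X_\infty)$ is summable over large integers $p$. This gives almost sure convergence. □

*Proof.* (item 3) By item 2 and (4.5), both convergences hold in probability. To obtain uniform integrability, we show that
$$\chi(\rho_p)\le C\Big(\Psi+\phi(d)+1_{\Lambda_p}+\frac{1+g^2+W^4}{p^2}\Big).\tag{4.9}$$

Suppose $\rho_p>e^4$. Then (4.3) gives $-d\ge\log\rho_p-2\ge\frac12\log\rho_p$ and $\rho_p-\kappa_p(a)\ge\rho_p/2$. Hence $\chi(\rho_p)\le4\Psi$.

Suppose $\rho_p\le e^4$. Then $\chi(\rho_p)\le(\rho_p-1)^2\le e^8$, which suffices on $\Lambda_p$ and on $\{|d|>1\}$. On the remaining set, (4.4) gives $|\rho_p-1|\le C(|a|+|d|+(1+W^2)/p)$. This proves (4.9).

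Item 1, (4.2) and (4.9) imply
$$\lim_{k\to\infty}\limsup_{p\to\infty}E_Q\big(p^2\chi(\rho_p)-k\big)^+\le C\zeta^2.$$
The left side does not depend on $g$ or $\nu$, so it vanishes. Thus $p^2\chi(\rho_p)$ converges in $L^1(Q)$. The elementary bound $\phi(\rho-1)\le2\chi(\rho)$ and (4.6) transfer uniform integrability to $p(\rho_p-1)$. □

*Proof.* (item 4) Concavity gives
$$U_p'(W+a+d)\,d\le U_p(W+a+d)-U_p(W+a)\le U_p'(W+a)\,d.$$
Since $dP=|V_\infty|e^WdQ$, it follows from (4.8) that
$$0\le V_p-EU_p(W+g/p)\le|V_\infty|E_Q\Psi.\tag{4.10}$$

For all real $w$ and $p\ge2$,
$$\Big|e^w(1-w/p)_+^p-1+\frac{w^2}{2p}-\frac1{p^2}\Big(\frac{w^4}8-\frac{w^3}3\Big)\Big|\le C\,\frac{1+w^6}{p^3}.$$
For $w^2\le p/4$ this is Taylor's formula. Otherwise each term separately satisfies the bound, because the first lies in $[0,1]$.

Insert $w=W+g/p$, multiply by $e^{-g/p}$, and integrate under $Q$. Since $E_Qg=0$, we obtain
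$$\frac{EU_p(W+g/p)}{V_\infty}=1-\frac{E_QW^2}{2p}+\frac1{p^2}E_Q\Big(\frac{W^4}8-\frac{W^3}3+\frac{g^2}2-gR\Big)+O(p^{-3}).$$
Here $E_Q(g^2/2-gR)=\frac12\|g-D\|_2^2-\frac12\|D\|_2^2$. Combine this with (4.10) and item 1. Let first $p\to\infty$ and then $\zeta\downarrow0$. □

*Proof.* (item 5) Put $\Delta=G^p-G^\infty$. For large $p$, it is a continuous martingale under both $Q$ and $(Q+Q_p)/2$, since these lie in $\mathcal M_e^q$. By (2.2), $\rho_p=\kappa_p(\Delta_T)$. The bounds $X_p\le x+G^p_T\le p+\|\xi\|_\infty$, together with (4.2) and Doob's inequality, give the rough estimate
$$\|\Delta^*\|_r=O(p)\qquad\text{for all }r<\infty.\tag{4.11}$$

Let $\sigma=\inf\{t:|\Delta_t|\ge1\}\wedge T$. For a stopping time $\tau\le\sigma$, apply Lemma 4.2.1 with
$$a=\Delta_\tau,\qquad d=\Delta_T-\Delta_\tau,\qquad\gamma=e^{-a}.$$
The two martingale properties give $E_Q(\gamma d|\mathcal F_\tau)=E_Q(\rho_pd|\mathcal F_\tau)=0$. By (4.4), $|\beta|\le C(1+W^2)/p$ off $\Lambda_p$. Therefore
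$$E_Q(\phi(d)|\mathcal F_\tau)\le CE_Q(\Gamma_p|\mathcal F_\tau),\qquad\Gamma_p=\frac{1+W^4}{p^2}+\Delta^*1_{\Lambda_p}.$$
By (4.2) and (4.11), $\|\Gamma_p\|_r=O(p^{-2})$ for all $r<\infty$.

Since $|\Delta_\sigma-\Delta_\tau|\le2$ and $\phi$ is convex,
$$E_Q(\langle\Delta\rangle_\sigma-\langle\Delta\rangle_\tau|\mathcal F_\tau)\le3E_Q(\phi(\Delta_\sigma-\Delta_\tau)|\mathcal F_\tau)\le3E_Q(\phi(d)|\mathcal F_\tau).$$
For arbitrary $\tau$, apply this to $\tau\wedge\sigma$. Thus $\langle\Delta\rangle^\sigma$ satisfies the hypothesis of Theorem 1.2.5(2) with $\Gamma=C\Gamma_p$. The Burkholder–Davis–Gundy inequality now yields $\|\Delta^*\wedge1\|_r=O(1/p)$ for every $r<\infty$.

In particular, $Q(\Delta^*\ge1)=O(p^{-k})$ for every $k$. Using (4.11) once more,
$$\|\Delta^*\|_r\le\|\Delta^*\wedge1\|_r+\|\Delta^*\|_{2r}\,Q(\Delta^*\ge1)^{1/(2r)}=O(1/p).\qquad\square$$

It remains to combine the items. With $m_p=E_Q\rho_p$, we have $dQ_p/dQ=\rho_p/m_p$, and (1.2) gives
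$$m_pH(Q_p|Q)=E_Q\chi(\rho_p)-\chi(m_p).$$
Item 3 shows that $p(m_p-1)\to E_QN$. This yields the expansions of the density and the entropy stated below. Almost sure convergence of the densities follows from item 2 and (2.1).

For continuous $S$, we have $\Delta_T=X_p-X_\infty$ on $\{Y_p>0\}$, an event whose probability tends to one. So $p\Delta_T\to D$ in probability and, by item 5, in every $L^r(Q)$. The Doob and Burkholder–Davis–Gundy inequalities extend this to the processes. By (2.2),
$$p|X_p-X_\infty|\le p|\Delta_T|+p(W-p)^+\le p|\Delta_T|+W^2,$$
so $p(X_p-X_\infty)\to D$ in every $L^r(Q)$ as well. Finally, $E(Z^\infty)^{-\varepsilon}<\infty$ means $dP/dQ\in L^{1+\varepsilon}(Q)$. In that case Hölder's inequality transfers these limits to $P$.

This proves our second main result.

**Theorem 4.2.2.** *Let $S$ be locally bounded, $\xi$ bounded, and $Z^\infty\in\mathcal M^{1+}$. Let $D$, $N$ and $\vartheta$ be given by (4.1).*

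*(i) In $L^1(Q_\infty)$,*
$$p(X_p-X_\infty)\to D,\qquad p\Big(\frac{dQ_p}{dQ_\infty}-1\Big)\to N-E_{Q_\infty}N.$$
*Moreover,*
$$p^2H(Q_p|Q_\infty)\to\tfrac12\operatorname{Var}_{Q_\infty}(N),$$
*and the values satisfy (4.7). Along the integers, $X_p\to X_\infty$ and $dQ_p/dP\to Z^\infty$ almost surely.*

*(ii) If $S$ is continuous, put $M^p=p(G^p-G^\infty)-\vartheta\cdot S$. Then*
$$|p(X_p-X_\infty)-D|+(M^p)^*+[M^p]_T^{1/2}\to0$$
*in $L^r(Q_\infty)$ for every $r<\infty$. If also $E(Z^\infty)^{-\varepsilon}<\infty$ for some $\varepsilon>0$, the convergence holds in $L^r(P)$ for every $r<\infty$.*

**Corollary 4.2.3.** *If $S$ is continuous and $\eta$ is bounded, all conclusions of Theorem 4.2.2 hold for every $x$ and every bounded $\xi$. This applies under the second and third hypotheses of Theorem 5.2.4 in Niethammer (2005).*

*Proof.* The first statement follows from Lemma 3.2.3. Under a reverse Hölder inequality, $\eta$ is bounded by Proposition 3.2.2. If $\hat K_T$ is deterministic, then $\hat Z\in\mathcal M_e^{1+}$ and $\eta_\tau\le h_\tau(\hat Z)\le\hat K_T/2$. □

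**Remark 4.2.1.** (The orders are exact) Let $\xi=0$, and let $\Pi$ be the projection onto $\mathcal G$. Then
$$D=(1-x)G_T^\infty-\tfrac12\Pi\big((G^\infty_T)^2\big).$$
Unless $P\in\mathcal M$, this is nonzero for all but at most one $x$.

Further, $\operatorname{Var}_Q(N)>0$ exactly when $(G_T^\infty)^2\notin\mathbb R+\mathcal G$. For an example in a Brownian filtration, let $S$ be constant until $T/2$. Afterwards let $dS=1_A\,dt+dB$, where $A\in\mathcal F_{T/2}$ and $0<P(A)<1$. Then $G^\infty_T=1_A(S_T-S_{T/2})$. Its square has the nonconstant conditional $Q$-expectation $1_AT/2$ at time $T/2$, so it is not in $\mathbb R+\mathcal G$.

### 4.3 A Counterexample in a Brownian Market

**Theorem 4.3.1.** *In the filtration of a one-dimensional Brownian motion there is a bounded continuous stock $S$ with the following properties, for $\xi=0$.*

1. *Some equivalent martingale measure has a bounded density.*
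2. *The conditions of Theorem 4.1.1 fail. In particular, $X_{2m}$ does not converge to $X_\infty$ in probability.*
3. *The $q$-optimal densities, $q>1$, are dominated by one variable in $L^{4/3}$. The absolute values of their logarithms are dominated by one variable in $L^1$.*

**Construction.** Choose $0=t_1<s_1<t_2<s_2<\dots\uparrow T$ and $\lambda\ge3$. Let $A_n$ and $A_n'$ be events determined by $B_{s_n}-B_{t_n}$ and $B_{t_{n+1}}-B_{s_n}$, respectively, with probabilities
$$\alpha_n=e^{-n},\qquad\alpha_n'=\exp(-\lambda4^n).$$
Starting from $L_1=\Omega$, split $L_n$ into
$$F_n=L_n\setminus A_n,\qquad O_n=L_n\cap A_n\cap A_n',\qquad L_{n+1}=(L_n\cap A_n)\setminus A_n'.$$
Since $P(L_n)\le e^{-n(n-1)/2}$, the sets $F_n,O_n$ partition $\Omega$ up to a null set. We call them atoms.

With $\pi_t^n=P(A_n|\mathcal F_t)$, define
$$\mu_t^n=\frac{\pi_t^n/\alpha_n}{\pi^n_t/\alpha_n+(1-\pi_t^n)/(1-\alpha_n)},\qquad S=\sum_n2^{-n}1_{L_n}\big(\mu^n-\tfrac12\big).$$
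The continuous process $\mu^n$ takes values in $[0,1]$. It equals $1/2$ up to $t_n$ and $1_{A_n}$ from $s_n$ on. Hence $S$ is bounded, adapted and continuous. In round $n$ the stock either falls and freezes ($F_n$), rises and freezes ($O_n$), or rises and enters the next round.

Every $Q\in\mathcal M$ has $E_Q(S_{s_n}-S_{t_n})=0$. This means
$$Q(F_n)=Q(O_n)+Q(L_{n+1})=\tfrac12Q(L_n)\qquad\text{for all }n.\tag{4.12}$$

Conversely, suppose a density $Z$ is constant on the atoms and satisfies (4.12). By independence, on $L_n$ and for $t_n\le t\le s_n$,
$$Z_t=c_n\Big(\frac{\pi^n_t}{\alpha_n}+\frac{1-\pi_t^n}{1-\alpha_n}\Big),\qquad c_n=\frac{Q(L_n)}{2P(L_n)}.$$
Thus $Z_t\mu_t^n=c_n\pi_t^n/\alpha_n$ there. Each summand of $S$ is therefore a $Q$-martingale, and $Z\in\mathcal M$.

*Proof.* (item 1) Put $l_1=1$ and $l_{n+1}=\min(l_n/4,P(O_{n+1}))$. Give $F_n$ the mass $l_n/2$ and $O_n$ the mass $l_n/2-l_{n+1}$, with constant density on each atom. Then (4.12) holds and the density is positive. It is at most one on $L_2$, because $P(O_n)\le P(F_n)$. This also shows that $S$ is a semimartingale. □

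*Proof.* (item 2) The masses $\bar Q(F_n)=2^{-n}$ and $\bar Q(O_n)=0$ define a martingale measure. Since $P(F_n)\ge2^{-n}e^{-n(n-1)/2}$,
$$H(Q_{min}|P)\le H(\bar Q|P)\le\sum_n2^{-n}\frac{n(n-1)}2=2.$$

Now let $Q\in\mathcal M^q$ have density $Z$. Then $2^nQ(L_n)\le2^n\|Z\|_{L^q(P)}P(L_n)^{1/p}\to0$. Telescoping (4.12) gives
$$\sum_{k\ge n}2^kQ(O_k)=2^{n-1}Q(L_n)=2^nQ(F_n).\tag{4.13}$$
So the doubling payoff $F=\sum_n2^n1_{O_n}$ has $E_QF=1$. On the other hand,
$$Ee^{\lambda F}\le1+\sum_n\alpha_n\alpha_n'e^{\lambda2^n}<2.$$
By Jensen's inequality, every $Q\in\mathcal M^{1+}$ satisfies
$$H(Q|P)\ge\lambda E_QF-\log Ee^{\lambda F}\ge\lambda-\log2>2.$$
Thus condition (b) of Theorem 4.1.1 fails. □

*Proof.* (item 3) Let $z$ be the density of the $q$-optimal measure $Q$, and put $\delta=q-1$. Conditioning on the atoms preserves (4.12). By Jensen's inequality and uniqueness, $z$ is constant on them. Optimality gives $E(z^\delta(Z-z))\ge0$ for all $Z\in\mathcal M^q$. Constants below depend on $\lambda$ but not on $q$.

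First move all mass of $L_{n+1}$ to $O_n$, which preserves (4.12). The first-order condition and Jensen's inequality show that $z(O_n)$ is at least the $P$-average of $z$ on $L_{n+1}$. It is therefore at least the average on $L_n\cap A_n$. By (4.12) and $\alpha_n<1/2$, that average is at least $z(F_n)$. Since also $Q(F_n)\ge Q(O_n)$, we get
$$\alpha_n\alpha_n'\,z(O_n)\le z(F_n)\le z(O_n).\tag{4.14}$$
In particular, $z(O_1)\ge z(F_1)\ge1/2$.

Next suppose $z(O_{n-1})>0$. Move a small mass from $O_{n-1}$ in equal parts to $F_n$ and $O_n$. This gives
$$z(F_n)^\delta+z(O_n)^\delta\ge2z(O_{n-1})^\delta.$$
By (4.14) and induction, $z(O_n)\ge z(O_{n-1})\ge1/2$. Thus $\log^-z\le n+\lambda4^n+\log2$ on $F_n\cup O_n$, which is an integrable bound.

As $z>0$, the reverse move is also allowed, so the last display is an equality. The inequality of arithmetic and geometric means and (4.14) yield
$$z(O_{n-1})^2\ge z(F_n)z(O_n)\ge\alpha_n\alpha_n'\,z(O_n)^2.$$
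Using $z(O_1)\le1/P(O_1)$ and $\sum_{k\le n}4^k\le\frac43\,4^n$, we obtain
$$z(O_n)\le C\prod_{k\le n}(\alpha_k\alpha_k')^{-1/2}\le CP(O_n)^{-2/3}.$$

Hence $Q(O_n)\le C\exp(-\lambda4^n/3)$. By (4.13) and the lower bound on $P(F_n)$, it follows that $z(F_n)\le C$. Finally,
$$\sum_nP(O_n)\big(P(O_n)^{-2/3}\big)^{4/3}=\sum_nP(O_n)^{1/9}<\infty.$$
This gives the $L^{4/3}$-majorant, which also dominates $\log^+z$. □

## Summary and Conclusion

We considered locally bounded markets with an equivalent local martingale density in some $L^{q_0}$, $q_0>1$, and bounded claims. In such markets the $p$-th problems always converge. Their dual limit is the generalized entropy projection onto the martingale measures that have a moment of order greater than one. It agrees with the exponential solution exactly when $\eta$ is of class (D) under $Q_{min}$. Theorem 4.3.1 shows that this can fail.

If the exponential dual density itself has such a moment, the first correction to the wealth is the quadratic hedge of $W-W^2/2$. The hedging error gives the first correction to the pricing measure.

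We have not treated unbounded claims, or the variant without withdrawals, whose dual uses signed measures. Prices that are not locally bounded are also excluded, so the earlier results for Lévy models with unbounded jumps are not contained in ours.
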